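# Isotropic Formations and Communication-Free Target Tracking by Speeding Up and Slowing Down

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the Speeding-Up and Slowing-Down (SUSD) algorithm, agents move along the least principal axis of their positions, each at $k_1$ times its own reading of an objective $f$. We study which formations let this algorithm track a moving minimizer. We treat the sampled algorithm with a complete sensing graph, exact measurements, a start near the desired formation, and a formation gain that removes a fixed fraction of the shape error per step. The objective is smooth, nonnegative and coercive with one critical point, and need not be convex. If the covariance of the formation is not a multiple of the identity, a swarm that keeps the formation has an error floor that does not vanish with its size or its step. If the formation is isotropic, the deformation of the swarm stores the gradient. With doubly centered distance errors, every isotropic formation in every dimension tracks all targets of speed at most $\bar s$ at a cost that tends to $\max\{\min f,\bar s/k_1\}$ as the size and step shrink. No SUSD swarm can do better. The unmodified algorithm attains the same cost on the equilateral triangle and on spherical 4-designs. For formations on a sphere about their center in dimensions two to four, with a small correction per step, it tracks slow targets to arbitrary accuracy if and only if the formation is isotropic.

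## I. INTRODUCTION

A group of robots can follow the minimizer of an unknown field by pooling its measurements into a descent direction [2], [3], [4]. Error bounds for moving minimizers are known under the Polyak–Łojasiewicz condition [5]. Symmetric formations are useful in these methods. In particular, [4] notes that a measurement-weighted sum of the positions is parallel to the gradient, to first order, when the covariance of the formation is a multiple of the identity. All of these methods transmit measurements.

The SUSD strategy transmits none. It originates in a model of fish schools [6], and has been developed for source seeking in space [7], for several graph structures [8], and for derivative-free optimization [9]. Al-Abri, Lin, Nelson and Zhang [1] combined it with distance-based formation control to track a target in any dimension. Their analysis takes the objective to be linear across the swarm and divides by the gaps between the eigenvalues of the covariance. It gives separate stability statements for the formation, the heading and the tracking error, with the couplings between them left as hypotheses. To our knowledge, no earlier result closes this loop for a full-dimensional formation or identifies the formations for which the error can be made small.

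We show that the eigenvalue gap is itself the obstacle. A formation with a gap must rotate in order to change its heading, and near the minimizer the readings differ too little to rotate it. An isotropic formation has no preferred axis at rest, so its heading is set by its deformation. Since the readings cause that deformation, even a weak gradient can redirect the swarm within a bounded number of steps.

The contributions are: **i)** a proof that the SUSD direction follows the normalized negative gradient, for every isotropic formation under a centered formation law, and for the equilateral triangle and spherical 4-designs under the law of [1]; **ii)** a proof of descent on average under the law of [1], with a small correction per step, for all isotropic formations on a sphere in dimensions two to four; **iii)** a closed-loop tracking theorem for nonconvex objectives with one critical point, whose cost bound is optimal in case i); and **iv)** an error floor for every anisotropic formation, which turns i) and ii) into characterizations. These results use the assumptions of Section II, the gain scaling of Section III, and a small formation size and step. They allow any initial heading and any resolution of eigenvalue ties.

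Sections II and III state the problem and the algorithm. Section IV describes the limiting heading dynamics, Section V proves the tracking results, and Section VI gives examples. Section VII concludes, and Section VIII contains the proofs for Section IV.

## II. PROBLEM FORMULATION

There are $M$ agents at positions $r_i(n)\in\mathbb R^d$, where $d\ge2$ and $n$ counts steps of duration $\eta$. We write $\operatorname{av}$ for the average over agents and $r_c=\operatorname{av}r_i$. The target is at $r_0(n)$.

*Assumption 2.1:* Every agent measures the relative positions of all other agents exactly.

*Assumption 2.2:* The target motion is arbitrary, subject to $|r_0(n+1)-r_0(n)|\le\eta\bar s$.

*Assumption 2.3:* Agent $i$ reads $z_i(n)=f(r_i(n)-r_0(n))$. The function $f\ge0$ has an $L$-Lipschitz gradient, tends to infinity at infinity, and has the origin as its only critical point.

Put $f_*=f(0)=\min f$. The cost to be minimized is $z_a=\operatorname{av}z_i$. We also write $x_n=r_c(n)-r_0(n)$ and $g_n=\nabla f(x_n)$.

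A *formation* is a tuple $p=(p_1,\dots,p_M)$ with $\operatorname{av}p_i=0$ and $\operatorname{av}|p_i|^2=d$. At size $\ell>0$, the desired distances are $d_{ij}=\ell|p_i-p_j|$. The formation is *isotropic* if $\operatorname{av}p_ip_i^\top=I$, and *spherical* if $|p_i|^2=d$ for all $i$.

## III. THE SUSD FRAMEWORK

### A. The Algorithm

Algorithm 1 of [1] is

$$r_i(n+1)=r_i(n)+\eta k_1z_i v_n+\eta k_2\sum_jw_{ij}\,(r_j-r_i),\qquad w_{ij}=|r_i-r_j|^2-d_{ij}^2. \tag{1}$$

The heading $v_n$ is a unit eigenvector for the least eigenvalue of $\operatorname{av}(r_i-r_c)(r_i-r_c)^\top$, chosen so that $v_n\cdot v_{n-1}\ge0$. It is common to all agents. Any remaining freedom may be resolved arbitrarily, and every resulting sequence is called a *run*.

We call (1) the *standard law*. The *centered law* replaces $w_{ij}$ by

$$\tilde w_{ij}=w_{ij}-\frac1M\sum_kw_{ik}-\frac1M\sum_kw_{kj}+\frac1{M^2}\sum_{k,l}w_{kl}.$$

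This is the double centering of classical multidimensional scaling [10], and it needs no further information. Under either law,

$$r_c(n+1)-r_c(n)=\eta k_1z_av_n. \tag{2}$$

### B. The Shape of the Swarm

The shape is the tuple $y_i=(r_i-r_c)/\ell$. We give tuples of mean zero the inner product $\langle\xi,\zeta\rangle=\operatorname{av}\xi_i\cdot\zeta_i$, and let matrices act on them entry by entry. The shape error is

$$\rho_n=\min_{R\in O(d)}\|y(n)-Rp\|.$$

With $\kappa=2M\eta k_2\ell^2$, the shape obeys

$$y(n+1)=y(n)-\kappa\nabla\Psi(y(n))+b(n),\qquad b_i(n)=\frac{\eta k_1}{\ell}(z_i-z_a)v_n. \tag{3}$$

For the standard and centered laws, respectively,

$$\Psi=\frac1{16M^2}\sum_{i,j}\big(|y_i-y_j|^2-|p_i-p_j|^2\big)^2,\qquad \Psi=\frac1{4M^2}\sum_{i,j}(y_i\cdot y_j-p_i\cdot p_j)^2.$$

Let $K=\nabla^2\Psi(p)$. A *design* consists of a law, a formation, and a number $\kappa$ with $0<\kappa\|K\|\le1/2$. We hold the design fixed as $\ell$ and $\eta$ decrease. Thus $k_2=\kappa/(2M\eta\ell^2)$ grows, while the relative correction per step stays constant.

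## IV. THE OPTIMIZATION DYNAMICS OF ISOTROPIC FORMATIONS

In this section $p$ is isotropic. The proofs are in Section VIII.

Define $\mathcal A(\xi)=\operatorname{av}\xi_ip_i^\top$. Then $\mathcal A(Ep)=E$ and $\langle\xi,Ep\rangle=\langle\mathcal A(\xi),E\rangle_F$. The infinitesimal rotations form the space $\mathcal T=\{Wp:W^\top=-W\}$. Its orthogonal complement $\mathcal N$ consists of the tuples for which $\mathcal A(\xi)$ is symmetric.

*Lemma 4.1:* For the centered law, $K\xi=\xi+\mathcal A(\xi)^\top p$. For the standard law,

$$K\xi=\xi+\mathcal A(\xi)^\top p+(\operatorname{tr}\mathcal A(\xi))\,p+Q\xi,\qquad (Q\xi)_i=(p_i\cdot\xi_i)p_i-\operatorname{av}_j(p_j\cdot\xi_j)p_j,$$

where $0\preceq Q\preceq\max_i|p_i|^2\,I$. In both cases $K=0$ on $\mathcal T$ and $K\succeq I$ on $\mathcal N$.

Write $a\odot h=\frac12(ah^\top+ha^\top)$. Given a unit vector $h$, an *ideal orbit* is a bounded sequence $(\xi_n,v_n)_{n\in\mathbb Z}$ with $\xi_n\in\mathcal N$ such that

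$$\xi_{n+1}=(I-\kappa K)\xi_n+(v_n\odot h)p. \tag{4}$$

Here $v_n$ is required to be a unit eigenvector for the *largest* eigenvalue of $A_n=\mathcal A(\xi_n)$, with $v_n\cdot v_{n+1}\ge0$. Every ideal orbit satisfies $\|\xi_n\|\le1/\kappa$. Section V shows that ideal orbits are the limits of magnified deformations of the swarm, with $h$ the direction of steepest descent.

A design has *efficiency* $\alpha>0$ if there is a window length $N$ such that, for every $h$, all ideal orbits satisfy

$$\frac1N\sum_{n=0}^{N-1}v_n\cdot h\ge\alpha.$$

Recall that a spherical formation is a *spherical 4-design* if it averages every polynomial of degree at most four exactly as the uniform measure on its sphere does [11].

*Theorem 4.2:* Consider either

- the centered law with any isotropic formation, or
- the standard law with a spherical 4-design or with the equilateral triangle in the plane.

Then every ideal orbit has $v_n=h$ for all $n$. The design therefore has efficiency $1$, with $N=1$.

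*Theorem 4.3:* Consider the standard law with an isotropic spherical formation and $2\le d\le4$. There are $\alpha,\kappa_0>0$ such that the design has efficiency $\alpha$ whenever $\kappa\le\kappa_0$.

## V. CONVERGENCE ANALYSIS

Subsections A–C treat isotropic formations, and Subsection D treats the others. In A–C, constants may depend on the design, on $f$, $k_1$ and $\bar s$, and on the compact set under discussion. They do not depend on $\ell$, $\eta$, the target path or the run. Put $n_0=\lceil(4/\kappa)\log(1/\eta)\rceil$.

### A. Convergence of the Formation

The first lemma is a perturbed form of the local stability of rigid formations [13].

*Lemma 5.1:* There is $\rho_*>0$, depending only on the design, with the following property. Let $\Omega$ be compact, let $\ell,\eta$ be small enough, and suppose that $\rho_0\le\rho_*$ and $x_0,\dots,x_n\in\Omega$. Then $\rho_{n+1}\le\rho_*$ and $|x_{n+1}-x_n|\le C\eta$. If $n\ge n_0$, then also

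$$\rho_n\le C\eta\,(|g_n|+\ell+\eta). \tag{5}$$

*Proof:* If $R$ attains $\rho_n$, then $R^\top y(n)-p\in\mathcal N$. By (3), Lemma 4.1 and the rotation invariance of $\Psi$,

$$\rho_{n+1}\le(1-\kappa)\rho_n+C_0\rho_n^2+\|b(n)\|\qquad(\rho_n\le1).$$

Choose $\rho_*\le1$ with $C_0\rho_*\le\kappa/2$. Taylor's formula gives

$$z_a=f(x_n)+O(\ell^2),\qquad b_i(n)=\eta k_1\big(g_n\cdot y_i(n)+O(\ell)\big)v_n. \tag{6}$$

Thus $\|b(n)\|\le C\eta(|g_n|+\ell)$, and for small $\eta$ the bound $\rho_n\le\rho_*$ propagates. Equation (2) bounds $x_{n+1}-x_n$, so $|g_j|\le|g_n|+C\eta(n-j)$ for $j\le n$. Summing the recursion yields

$$\rho_n\le(1-\kappa/2)^n\rho_*+C\eta(|g_n|+\ell+\eta).$$

The first term is at most $\eta^2$ when $n\ge n_0$. ∎

### B. Convergence of the SUSD Direction

*Theorem 5.2:* Let the design have efficiency $\alpha$ with window $N$. For every compact $\Omega$ and every $\epsilon>0$, there are $\Gamma,\delta>0$ with the following property. Suppose that $\ell,\eta\le\delta$, $\rho_0\le\rho_*$, $n\ge2n_0$ and $x_0,\dots,x_n\in\Omega$. If $|g_n|\ge\Gamma(\ell+\eta)$, then

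$$-\frac1N\sum_{j=0}^{N-1}v_{n+j}\cdot\frac{g_n}{|g_n|}\ge\alpha-\epsilon. \tag{7}$$

*Proof:* Otherwise there is a sequence of runs and times $n$ violating (7), along which $\ell,\eta\to0$ and $|g_n|/(\ell+\eta)\to\infty$. Rotate each run so that $p$ is a point of $O(d)p$ closest to $y(n)$. Put $\beta=\eta k_1|g_n|$ and $h=-g_n/|g_n|$, so that $\beta\to0$.

Apply Lemma 5.1 on the closed unit neighborhood of $\Omega$. For each fixed $j\in\mathbb Z$, it gives $g_{n+j}=g_n+o(|g_n|)$. It also gives, far enough along the sequence,

$$\rho_{n+j}\le C\beta,\qquad\|y(n+j+1)-y(n+j)\|\le C\beta,$$

with $C$ independent of $j$. Hence $\zeta_j=(p-y(n+j))/\beta$ is bounded for each $j$. By (3) and (6),

$$\zeta_{j+1}=(I-\kappa K)\zeta_j+v_{n+j}h^\top p+o(1).$$

The covariance of $y(n+j)$ is

$$I-\beta\big(\mathcal A(\zeta_j)+\mathcal A(\zeta_j)^\top\big)+O(\beta^2).$$

Pass to a diagonal subsequence on which $h$ and all $\zeta_j$, $v_{n+j}$ converge. Let $\xi_j$ be the projection of $\lim\zeta_j$ onto $\mathcal N$. The last two displays show that the limit satisfies (4) and the eigenvector condition. The sign condition is preserved in the limit.

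It remains to check boundedness. We have $\|y(n+j)-R_jp\|\le C\beta$ for some orthogonal $R_j=I+O_j(\beta)$, and $(R_j-I)p$ lies within $O_j(\beta^2)$ of $\mathcal T$. Therefore $\|\xi_j\|\le C$. The limit is an ideal orbit whose average over the window is at most $\alpha-\epsilon$, which is a contradiction. ∎

### C. Convergence of the Tracking

*Theorem 5.3:* Let an isotropic design have efficiency $\alpha$, and fix $R_0>0$. Consider all targets and all runs with $\rho_0\le\rho_*$ and $|x_0|\le R_0$.

**(a)** For every $\epsilon>0$ there are $\delta,T>0$ such that, whenever $\ell,\eta\le\delta$ and $n\eta\ge T$,

$$z_a(n)\le\max\Big\{f_*,\frac{\bar s}{\alpha k_1}\Big\}+\epsilon,\qquad\rho_n\le\epsilon.$$

**(b)** Suppose that $\bar s<\alpha k_1f_*$ and that $f$ is $C^2$ with $\nabla^2f(0)\succ0$. Then for all small $\ell,\eta$,

$$\limsup_n\max_i|r_i(n)-r_0(n)|\le C(\ell+\eta).$$

**(c)** For $\alpha=1$, the level in (a) is optimal. If the target has constant velocity of magnitude $\bar s$, then every run of either law, with any formation and any $k_2,\ell,\eta$, satisfies $\limsup z_a\ge\max\{f_*,\bar s/k_1\}$.

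*Proof:* Let $F=\max\{f_*,\bar s/(\alpha k_1)\}$ and $F_0=2+\max\{F,\max_{|x|\le R_0}f\}$. The set $\Omega=\{f\le F_0\}$ is compact.

Suppose that the run has stayed in $\Omega$ up to a time $n\ge2n_0$, and that $|g_n|\ge\Gamma(\ell+\eta)$. Use (2), (6), (7) with tolerance $\epsilon'$, and the Lipschitz bound on $\nabla f$. They give

$$f(x_{n+N})\le f(x_n)-N\eta|g_n|\big[(\alpha-\epsilon')k_1f(x_n)-\bar s-C(\ell+\eta)\big]+C\eta^2.$$

The last term is at most $C\eta|g_n|/\Gamma$. Given $\gamma>0$, choose $\epsilon'$ small, then $\Gamma$ large, and then $\ell,\eta$ small. We obtain

$$f(x_{n+N})\le f(x_n)-\gamma N\eta|g_n|\quad\text{if }\ \alpha k_1f(x_n)-\bar s\ge4\gamma\ \text{ and }\ |g_n|\ge\Gamma(\ell+\eta). \tag{8}$$

(a) We may take $\epsilon\le1$. On $\Omega\cap\{f\ge F+\epsilon/2\}$ the gradient is bounded away from zero, and (8) applies with $\gamma=\alpha k_1\epsilon/8$. A block of $N$ steps starting in this set lowers $f$ by at least a fixed multiple of $\eta$.

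Within any block, $f$ changes by at most $C\eta$. During the first $2n_0$ steps it changes by $O(\eta\log(1/\eta))$. Induction over blocks therefore keeps the run in $\Omega$ and gives $f(x_n)\le F+\epsilon/2+C\eta$ after a bounded time. Equations (5) and (6) complete the proof.

(b) The first condition in (8) now holds everywhere with one fixed $\gamma$. On $\Omega$ we have $|x|\le C|\nabla f(x)|$ and $|x|^2\le C(f(x)-f_*)$.

A block starting with $|g_n|\ge\Gamma(\ell+\eta)$ lowers $f$ by at least $\gamma N\eta\Gamma(\ell+\eta)$. Throughout any other block, $|x|\le C(\ell+\eta)$, and so $f-f_*\le C(\ell+\eta)^2$. Hence this last bound eventually holds at all times, with a larger constant. It gives $|x_n|\le C(\ell+\eta)$, while $|r_i-r_c|\le C\ell$.

(c) Always $z_a\ge f_*$. If $\limsup k_1z_a<\bar s$, then (2) gives $|x_n|\to\infty$. Some agent is at least $|x_n|$ from the target, so $z_a\to\infty$, a contradiction. ∎

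### D. Anisotropic Formations

*Theorem 5.4:* Consider any design whose formation is not isotropic, including a formation that does not span $\mathbb R^d$. There is $\chi>0$, depending only on the design, with the following property. For any $f$ as in Assumption 2.3 and any $k_1,\bar s>0$, put

$$\delta=\chi\sqrt{\frac{\bar s}{k_1L}}.$$

For every $\ell>0$ and every $\eta\le\delta/\bar s$, there is a target of speed $\bar s$ against which every run satisfies

$$\limsup_n\rho_n\ge\chi\qquad\text{or}\qquad\limsup_n\max_i|r_i(n)-r_0(n)|\ge\delta.$$

*Proof:* Here constants depend only on the design. Let $m=\lceil4d\delta/(\eta\bar s)\rceil$, so that $4d\delta\le m\eta\bar s\le5d\delta$. The target moves with velocity $\bar se_1$ for $m$ steps, then with $\bar se_2$, and so on to $\bar se_d$. It then repeats this period.

Suppose that eventually $\rho_n\le\chi$ and all agents stay within $\delta$ of the target. Then $|z_i-z_j|\le L\delta|r_i-r_j|$, so

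$$\|b(n)\|\le B:=C\eta k_1L\delta\le C\chi^2.$$

Put $u_n=y(n+1)-y(n)$. For small $\chi$, the segment from $y(n)$ to $y(n+1)$ lies in a neighborhood of $O(d)p$ on which $\kappa\nabla^2\Psi\preceq I$. By (3),

$$\kappa\big(\Psi(y(n+1))-\Psi(y(n))\big)\le\langle b(n)-u_n,u_n\rangle+\tfrac12\|u_n\|^2\le B^2-\tfrac14\|u_n\|^2.$$

Since $\Psi\ge0$, the long-run mean of $\|u_n\|$ is at most $2B$.

Let $H_n\succeq0$ be the covariance of $y(n)$ minus its least eigenvalue times $I$. Then $\|H_{n+1}-H_n\|\le C\|u_n\|$. Consequently, over some arbitrarily late period, the total variation $\mathcal V$ of $H_n$ satisfies

$$\mathcal V\le CmB\le Ck_1L\delta^2/\bar s=C\chi^2.$$

Let $H$ be the value at the start of that period, and choose $a$ with $H_{aa}\ge\|H\|/d$. Since $H_nv_n=0$, equation (2) shows that on the $a$-th leg

$$H_n(x_{n+1}-x_n)=-\eta\bar sH_ne_a.$$

Summation by parts over this leg, with $|x_n|\le\delta$, gives

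$$m\eta\bar s\,(\|H\|/d-\mathcal V)\le\delta\,(2\|H\|+3\mathcal V).$$

Thus $\|H\|\le3d\mathcal V\le C\chi^2$. But $p$ is anisotropic and $\rho_n\le\chi$, so $\|H\|$ has a positive lower bound for all small $\chi$. This is a contradiction once $\chi$ is small enough. ∎

We say that a design *tracks to arbitrary accuracy* if the following holds for each $f$ in Assumption 2.3 with $f_*>0$ and each $k_1>0$. For some $\bar s>0$, the quantity

$$\limsup_n\big(\rho_n+\max_i|r_i(n)-r_0(n)|\big)$$

tends to zero with $(\ell,\eta)$, uniformly over targets and over runs with $\rho_0=0$ and $x_0=0$.

*Corollary 5.5:* In each of the following cases, a design tracks to arbitrary accuracy if and only if its formation is isotropic:

1. the centered law, in any dimension and with any formation;
2. the standard law, with $2\le d\le4$, a spherical formation, and sufficiently small $\kappa$.

*Proof:* Necessity is Theorem 5.4. For sufficiency, use Theorem 4.2 or 4.3 and apply Theorem 5.3(a) with $\bar s=\alpha k_1f_*$. The bound $z_a\le f_*+\epsilon$ gives $z_i\le f_*+M\epsilon$ for every agent, and these sublevel sets shrink to the origin. ∎

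## VI. EXAMPLES

### A. Minimal Swarms

An isotropic formation of $d+1$ agents is a regular simplex, and hence is spherical. So for $d\le4$ and small $\kappa$, the standard law with $d+1$ agents tracks to arbitrary accuracy exactly when all desired distances are equal. The triangle with sides $0.55$, $0.5$, $0.5$ used in the robot experiment of [1] is anisotropic. Shrinking it therefore cannot remove the worst-case error.

### B. Symmetric Formations

Regular polygons with at least five vertices, the icosahedron and the dodecahedron are spherical 4-designs [11]. Such designs exist in every dimension for all sufficiently large $M$ [12]. Thus the unmodified algorithm attains the optimal cost in every dimension with a suitable formation. Theorem 4.3 covers the square, tetrahedron, octahedron and cube.

### C. The Distance-Based Objective

For $f(x)=|x|^2$ and efficiency $1$, the worst-case asymptotic mean squared distance to the target tends to $\bar s/k_1$. For $f(x)=|x|^2+f_*$ with $k_1f_*>\bar s$, every agent ends within $O(\ell+\eta)$ of the target, however the target maneuvers.

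## VII. CONCLUSION

In the setting studied here, isotropy is necessary for SUSD to track to arbitrary accuracy while keeping its formation. It is sufficient under the centered law, and under the standard law for the formations in Theorems 4.2 and 4.3. We have not settled sufficiency for all isotropic formations under the standard law. The constants obtained by compactness are not explicit. The results do not cover sensing noise, incomplete graphs, the continuous-time law, or desired distances that no formation realizes, such as those in the six-agent simulation of [1].

## VIII. PROOFS OF THE OPTIMIZATION DYNAMICS

Throughout, $c_n=v_n\cdot h$. The *spread* $\sigma(A)$ of a symmetric matrix is its largest eigenvalue minus its smallest. Unmarked matrix norms are operator norms.

*Proof of Lemma 4.1:* For the centered and standard laws, respectively, differentiation gives

$$(K\xi)_i=\operatorname{av}_j(\xi_i\cdot p_j+p_i\cdot\xi_j)p_j,\qquad (K\xi)_i=\operatorname{av}_j\big[(p_i-p_j)\cdot(\xi_i-\xi_j)\big](p_i-p_j).$$

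Expanding and using isotropy gives the stated formulas. The map $\xi\mapsto\xi+\mathcal A(\xi)^\top p$ equals $0$ on $\mathcal T$, equals $2$ on the tuples $Ep$ with $E$ symmetric, and equals $1$ on $\ker\mathcal A$. The two additional terms have quadratic forms $(\operatorname{tr}\mathcal A(\xi))^2$ and $\operatorname{av}(p_i\cdot\xi_i)^2$. Both are nonnegative and vanish on $\mathcal T$. ∎

*Proof of Theorem 4.2:*

*Step 1: reduction to a scalar filter.* Put $\Theta=I-\kappa K$. We claim that there are scalars $\gamma_j$ such that, for every symmetric $E$,

$$\mathcal A(\Theta^jEp)-\gamma_jE\in\mathbb RI. \tag{9}$$

For the centered law, $K(Ep)=2Ep$, which proves the claim.

For the standard law and a spherical formation, $Kp=(2+2d)p$, so it suffices to consider traceless $E$. Put $\zeta^E_i=(p_i^\top Ep_i)p_i$. On a 4-design, $\zeta^E$ has mean zero and $\mathcal A(\zeta^E)=\frac{2d}{d+2}E$. Hence

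$$K(Ep)=2Ep+\zeta^E,\qquad K\zeta^E=\tfrac{2d}{d+2}Ep+(d+1)\zeta^E,$$

and (9) follows. For the triangle, every tuple of mean zero has the form $E'p$, and the fourth moments are those of the circle. Thus $Q(Ep)=Ep$ and $K(Ep)=3Ep$, which again gives (9).

For traceless $E$ with $\|E\|_F=1$, we have $\gamma_j=\langle Ep,\Theta^jEp\rangle$. The spectral theorem gives

$$\gamma_j=\sum_k\pi_k\theta_k^j,\qquad\pi_k>0,\quad\sum_k\pi_k=1,\quad\theta_k\in[1/2,1).$$

Solving (4) shows that, up to a multiple of $I$,

$$A_n=a_n\odot h,\qquad a_n=\sum_{j\ge0}\gamma_jv_{n-1-j}.$$

The largest eigenvalue of $a\odot h$ is $(|a|+a\cdot h)/2\ge0$. When it is positive, it is simple and has eigenvector $a/|a|+h$. In particular,

$$(v_n\cdot a_n)\,c_n\ge0,\qquad|c_n|=\cos\big(\tfrac12\angle(a_n,h)\big)\ \text{ if }a_n\ne0. \tag{10}$$

*Step 2: if $c_n>0$, then $c_{n+1}>0$.* We have

$$a_{n+1}=a_n+v_n-\bar w,\qquad\bar w=\sum_{j\ge1}(\gamma_{j-1}-\gamma_j)v_{n-j}.$$

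The vector $\bar w$ is a convex combination of all earlier headings, with positive weights. By (10), both terms in

$$v_n\cdot a_{n+1}=v_n\cdot a_n+(1-v_n\cdot\bar w)$$

are nonnegative. If the second vanishes, all earlier headings equal $v_n$, and the first is positive. So $v_n$ has positive inner product with both $a_{n+1}$ and $h$. The largest eigenvalue of $a_{n+1}\odot h$ is therefore positive. The sign rule then makes $v_{n+1}$ a positive multiple of $a_{n+1}/|a_{n+1}|+h$, so $c_{n+1}>0$.

*Step 3: every $c_n$ is positive.* Otherwise Step 2 gives $n_1$ such that $c_n\le0$ and $a_n\cdot h\le0$ for all $n\le n_1$. By (10), $|c_n|\le1/\sqrt2$ whenever $a_n\ne0$. If some such $a_n$ vanishes, then all earlier $c_j$ vanish. After decreasing $n_1$, we may therefore assume that $|c_n|\le1/\sqrt2$ for all $n\le n_1$.

Let a prime denote projection onto $h^\perp$. If $a_n'\ne0$, then $v_n$ is a negative multiple of $a_n/|a_n|+h$. Thus $a_n'=-|a_n'|v_n'/|v_n'|$ in all cases, and

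$$a_n'\cdot(v_n'+v_{n-1}')=-\frac{|a_n'|}{|v_n'|}\big(1-c_n^2-c_nc_{n-1}+v_n\cdot v_{n-1}\big)\le0. \tag{11}$$

Write $a_n'=\sum_k\pi_kq_n^k$, where $q^k$ is the bounded solution of $q^k_{n+1}=\theta_kq^k_n+v_n'$. Then

$$v_n'\cdot(q^k_{n+1}+q^k_n)=\tfrac{1+\theta_k}2\big(|q^k_{n+1}|^2-|q^k_n|^2\big)+\tfrac{1-\theta_k}2|q^k_{n+1}+q^k_n|^2.$$

Multiply by $\pi_k$ and sum over $k$ and over a range of $n<n_1$. Up to bounded end terms, the left side is a sum of the expressions (11). Hence $\sum_{n<n_1}|q^k_{n+1}+q^k_n|^2<\infty$, and so $v_n'+v_{n-1}'\to0$ as $n\to-\infty$. It follows that

$$0\le v_n\cdot v_{n-1}=c_n^2+c_nc_{n-1}-1+o(1),$$

which forces $c_n\to-1/\sqrt2$.

Then $a_n\cdot h\to-\sum_j\gamma_j/\sqrt2$, while $|a_n|\le\sum_j\gamma_j$. By (10), $\limsup|c_n|\le\cos(3\pi/8)<1/\sqrt2$, a contradiction.

*Step 4: alignment.* Let $\phi=\sup_n\angle(v_n,h)\le\pi/2$. The cone of half-angle $\phi$ about $h$ is convex, so it contains every $a_n$. Also $a_n\ne0$, since $a_n\cdot h>0$. Equation (10) gives $\phi\le\phi/2$, so $\phi=0$. ∎

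In Theorem 4.3 the response is no longer scalar. We must exclude headings that chatter among eigenvectors of nearly equal eigenvalues and leave the swarm stalled. The next lemma does this in any dimension $d\ge2$.

*Lemma 8.1:* There is an absolute $\epsilon>0$ with the following property. Let $h$ be a unit vector, and let symmetric matrices satisfy

$$A_{n+1}-A_n=v_n\odot h+\Delta_n,$$

where $v_n$ is a unit eigenvector for the largest eigenvalue $\mu_n$ of $A_n$ and $v_n\cdot v_{n+1}\ge0$. If $m\ge1/\epsilon$ is an integer, then the bounds

$$\sigma(A_n)\le\epsilon m,\qquad\|\Delta_n\|\le\epsilon,\qquad\|\Delta_{n+1}-\Delta_n\|\le1/m$$

cannot all hold throughout $0\le n\le m$.

*Proof:* Suppose they hold. Constants in this proof are absolute, and $\epsilon$ is taken small relative to them. Put

$$S=\epsilon m,\qquad\psi_n=c_n+v_n^\top\Delta_nv_n+n/m.$$

*Step 1: a one-step inequality.* Write $v=v_n$ and $v_{n+1}=v\cos\theta+e\sin\theta$, where $e\perp v$ is a unit vector and $\theta\in[0,\pi/2]$. Put $s=\sin\theta$ and $U=A_{n+1}-A_n$. Define the nonnegative numbers

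$$D'=v^\top(\mu_{n+1}I-A_{n+1})v,\qquad D''=v_{n+1}^\top(\mu_nI-A_n)v_{n+1}=s^2e^\top(\mu_nI-A_n)e.$$

Their sum is $D=v_{n+1}^\top Uv_{n+1}-v^\top Uv$. Therefore

$$\psi_{n+1}-\psi_n\ge D+(1-\cos\theta)c_{n+1}. \tag{12}$$

The matrix $G=\mu_{n+1}I-A_{n+1}$ satisfies $0\preceq G\preceq SI$, so $D'\ge|Gv|^2/S$. The component of $-Gv$ orthogonal to $v$ is that of $h/2+\Delta_nv$. Hence

$$D\ge\frac1{16S}\qquad\text{if }|c_n|\le4/5. \tag{13}$$

Let $W=\operatorname{span}(v,e)$. Let $\delta_+$ and $\delta_-$ be the extreme values of $x^\top\Delta_nx$ over unit vectors $x\in W$, and put $\nu=\delta_+-\delta_-\le2\epsilon$. The identity $v^\top Gv_{n+1}=0$ and the expansion of $D$ give

$$s\big(\tfrac12e\cdot h+e^\top\Delta_nv\big)=D'\cos\theta,\qquad s^2\big(e^\top\Delta_ne-v^\top\Delta_nv-c_n\big)=D-2D'\cos^2\theta.$$

Here $|e^\top\Delta_nv|\le\nu/2$ and $|e^\top\Delta_ne-v^\top\Delta_nv|\le\nu$. For $s>0$, it follows that

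$$|c_n|\le D/s^2+\nu,\qquad-\nu\le e\cdot h\le2D/s^2+\nu. \tag{14}$$

Substitute $c_{n+1}=c_n\cos\theta+s\,e\cdot h$ and $1-\cos\theta=s^2/(1+\cos\theta)$ in (12). We obtain

$$\psi_{n+1}-\psi_n\ge D/2-2s^2\nu,$$

which also holds when $s=0$. Call the step *bad* if $D<8s^2\nu$. At every other step,

$$\psi_{n+1}-\psi_n\ge D/4\ge0. \tag{15}$$

*Step 2: the structure of bad steps.* Let $\Lambda_n$ be the maximum of $x^\top A_nx$ over unit vectors $x\perp h$. For such $x$, the increment of $x^\top A_nx$ is $x^\top\Delta_nx$. So the second differences of $\Lambda_n$ are at least $-1/m$, and

$$q_n=\Lambda_{n+1}-\Lambda_n+n/m$$

is nondecreasing, with total increase at most $2$. Interpolate $q$ linearly and let $\omega$ be the measure $dq$.

Consider a bad step $n\in[m/4,3m/4]$. By (14), the projection of $h$ onto $W$ has length at most $26\nu$. In particular $|c_n|\le52\epsilon$, so (13) gives $\nu\ge1/(128S)$.

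Every unit vector $x\in W$ satisfies $x^\top(\mu_nI-A_n)x\le D''/s^2\le8\nu$. Its normalized projection $x'$ onto $h^\perp$ satisfies $|x-x'|\le52\nu$. Since $\Lambda_n\le\mu_n$, we get

$$\Lambda_n-x'^\top A_nx'\le16\nu+2S(52\nu)^2\le C_1S\nu^2,\qquad|x'^\top\Delta_nx'-x^\top\Delta_nx|\le\nu/16.$$

Take $j=\lceil C_2S\nu\rceil$, where $C_2=\max\{16C_1,128\}$. Then $j\le2C_2S\nu$, $C_1S\nu^2\le j\nu/16$ and $j/m\le\nu/16$. Test $\Lambda_{n+j}$ and $\Lambda_{n-j}$ with the projections of the vectors attaining $\delta_+$ and $\delta_-$, respectively. This gives

$$\Lambda_{n+j}-\Lambda_n\ge j(\delta_+-3\nu/16),\qquad\Lambda_n-\Lambda_{n-j}\le j(\delta_-+3\nu/16).$$

By monotonicity of $q$,

$$q_{n+j}\ge\delta_+-3\nu/16+n/m,\qquad q_{n-j}\le\delta_-+3\nu/16+n/m.$$

So the interval $I_n=[n-j,n+j]$ satisfies $\omega(I_n)\ge\nu/2$, and $q(I_n)$ contains the number $(\delta_++\delta_-)/2+n/m$. Both $\psi_n$ and $\psi_{n+1}$ lie within $27\nu$ of this number, because $v_n,v_{n+1}\in W$. Thus

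$$|I_n|\le CS\,\omega(I_n),\qquad\operatorname{dist}\big(\psi_k,q(I_n)\big)\le54\,\omega(I_n)\quad(k=n,n+1). \tag{16}$$

*Step 3: summation.* A finite family of intervals has a subfamily with the same union that covers each point at most twice. By (16), the union of the $I_n$ therefore has length at most $CS$.

In each component $J$ of this union, group the steps from the first bad step under consideration to the last into one block. By (16), $\psi$ falls by at most $109\,\omega(J)$ across the block. The total loss across all blocks is thus bounded by an absolute constant.

All other steps in $[m/4,3m/4]$ obey (15), and $|\psi_n|\le3$. So the sum of their values of $D$ is bounded by an absolute constant. By (13), at most $CS=C\epsilon m$ steps in $[m/4,3m/4]$ have $|c_n|\le4/5$.

*Step 4: the contradiction.* Fix a unit vector $x\perp h$. The quantity $h^\top A_nh-x^\top A_nx$ is bounded in absolute value by $S$, and its increment differs from $c_n$ by at most $2\epsilon$. Hence, over any interval of steps,

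$$\Big|\sum c_n\Big|\le4\epsilon m. \tag{17}$$

Suppose that $c_n>4/5$ for some $n\le3m/4$. A step with $c_k>1/2$ is never bad, so (15) shows inductively that $c_k>1/2$ for $n\le k\le n+m/8$. This contradicts (17). Therefore all but $C\epsilon m$ steps in $[m/4,3m/4]$ have $c_n<-4/5$. This also contradicts (17). ∎

*Proof of Theorem 4.3:* Since $p$ is spherical, $Kp=(2+2d)p$, $\|K\|\le10$ and $0\preceq Q\preceq dI$. Let a superscript $0$ denote projection onto the $K$-invariant space $\mathcal N\cap p^\perp$.

*Step 1: the deformation does not stay small.* After adding multiples of $I$ to $A_n$, an ideal orbit satisfies the recursion of Lemma 8.1 with $\Delta_n=-\kappa\mathcal A(K\xi_n^0)$. We have

$$\|\Delta_n\|\le10\kappa\|\xi_n^0\|,\qquad\|\Delta_{n+1}-\Delta_n\|\le110\kappa,\qquad\sigma(A_n)\le\sqrt2\,\|\xi_n^0\|.$$

Take $m=\lfloor1/(110\kappa)\rfloor$. For small $\kappa$, the lemma shows that every $m+1$ consecutive times include one with $\kappa\|\xi_n^0\|\ge\epsilon_1:=\epsilon/400$.

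*Step 2: a continuous limit.* Take any sequence of ideal orbits with $\kappa\to0$. Interpolate $\Xi(n\kappa)=\kappa\xi_n$ linearly. These functions are bounded by $1$ and are $11$-Lipschitz. Along a subsequence, $h$ converges, $\Xi$ converges locally uniformly, and $v_{\lfloor t/\kappa\rfloor}$ converges weak-$*$ to some $\bar v(t)$. The limit satisfies

$$\dot\Xi=-K\Xi+(\bar v\odot h)p.$$

Passing to the limit in $(\mu_nI-A_n)v_n=0$ shows that $\bar v(t)$ lies in the top eigenspace of $A(t)=\mathcal A(\Xi(t))$ for almost every $t$. By Step 1 and the Lipschitz bound, there is an absolute $\epsilon_2>0$ such that

$$\int_t^{t+1}\|\Xi^0\|\ge\epsilon_2\qquad\text{for all }t. \tag{18}$$

*Step 3: a dissipation inequality.* We construct a storage function in the sense of [14]. Write $\Xi^0=A^0p+\zeta$, where $A^0$ is the traceless part of $A$ and $\mathcal A(\zeta)=0$. Put

$$\sigma=\sigma(A),\qquad V=\sigma+\tfrac43\|\zeta\|,$$

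so that $0\le V\le3$.

At almost every time, $A$ and its extreme eigenvalues are differentiable. The derivative of an extreme eigenvalue then equals $x^\top\dot Ax$ for every corresponding unit eigenvector $x$. Choose a top unit eigenvector $e$ with $\bar v\in\mathbb Re$, and a bottom unit eigenvector $u\perp e$. For $J=ee^\top-uu^\top$ we have $\langle J,\bar v\odot h\rangle_F=\bar v\cdot h$. Hence

$$\dot\sigma=\bar v\cdot h-\langle Jp,K\Xi^0\rangle.$$

By Lemma 4.1, $K\Xi^0=2A^0p+\zeta+Q\Xi^0$, and the input has no component in $\ker\mathcal A$. Put $X=Jp+\frac43\zeta/\|\zeta\|$, omitting the last term when $\zeta=0$. Then, almost everywhere,

$$\dot V=\bar v\cdot h-2\sigma-\tfrac43\|\zeta\|-\langle X,Q\Xi^0\rangle.$$

We have $\langle X,\Xi^0\rangle=V$ and $\|X\|\le\sqrt{34}/3<1.944$. Since $d\le4$,

$$\|\Xi^0\|\le\tfrac{\sqrt d}{2}\sigma+\|\zeta\|\le\sigma+\|\zeta\|.$$

The bound $\|Q-\frac d2I\|\le\frac d2$ now gives

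$$\langle X,Q\Xi^0\rangle\ge\tfrac d2\big(V-1.944(\sigma+\|\zeta\|)\big).$$

For $d\le4$, both $2-0.944\,\frac d2$ and $\frac43-(1.944-\frac43)\frac d2$ exceed $\frac1{10}$. Therefore

$$\dot V\le\bar v\cdot h-\tfrac1{10}\|\Xi^0\|.$$

*Step 4: conclusion.* Fix an integer $T\ge60/\epsilon_2$. Integrating and using (18), every limit satisfies

$$\frac1T\int_0^T\bar v\cdot h\,dt\ge\frac{\epsilon_2}{10}-\frac3T\ge\frac{\epsilon_2}{20}.$$

Set $\alpha=\epsilon_2/40$ and $N=\lceil T/\kappa\rceil$. If the design failed to have efficiency $\alpha$ with this window along a sequence $\kappa\to0$, the offending ideal orbits would have a limit violating the last inequality. ∎
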